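# A UNIFORM RATE OF CONVERGENCE TO THE POTENTIAL FUNCTION FOR A LONG-ONLY PORTFOLIO WITH TRANSACTION COSTS AND LOGARITHMIC UTILITY

Claude

*Autonomous unpublished manuscript*

An investor with logarithmic utility trades a bank account and $n$ stocks under proportional transaction costs, without borrowing or short sales. Log-prices are the sum of a nondegenerate Brownian motion and a continuous exogenous process. Apart from integrability, that process is arbitrary: it need not be Markov, stationary, or mixing. We prove that, up to an additive constant, the value function with horizon $T$ depends on the terminal payoff by at most $C\nu^2(1+\nu)\Gamma/T$. Here $C$ is an absolute constant, $\nu$ is the largest relative spread, and $\Gamma$ is at most $n$ divided by the least eigenvalue of the Brownian covariance. Every such market therefore has a unique normalized potential function. For constant coefficients, this extends the uniqueness theorem of Akian, Sulem, and Taksar from one stock to any number, with rates for the long-horizon and vanishing-discount limits. For $\nu\le1$, the bound is attained up to a constant factor when $\nu\Gamma\le T\le\Gamma$, and its linear dependence on $n$ cannot be improved.

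Key Words: singular ergodic control, potential function, rate of convergence, random coefficients, transaction costs

## 1. INTRODUCTION

An investor divides wealth between a bank account and $n$ stocks and pays a commission proportional to each trade. With logarithmic utility, the long run is described by the optimal growth rate and by the *potential function*, which ranks initial portfolios and determines the trading regions. The growth rate is plainly insensitive to the way the portfolio is valued at the horizon. We ask how fast the ranking of portfolios becomes insensitive to it.

For log-normal prices, Taksar, Klass, and Assaf (1988) solved the problem with one stock. Akian, Sulem, and Taksar (2001), hereafter AST, characterized the growth rate for any $n$ by an ergodic variational inequality. They obtained a potential function as a subsequential limit of discounted values, and proved its uniqueness for $n=1$ only (their Theorem 8.2). Gerhold et al. (2014) bound the finite-horizon performance of the long-run policy for one stock. For two stocks and power utility, Jeon, Kim, and Oh (2026, Thm. 2.4) prove uniqueness of the concave eigenfunction and convergence of finite-horizon values. Their theorem assumes that the no-trade region stays away from zero holdings, and it gives no rate. Chen and Qian (2026) study the regularity of related value functions in any dimension.

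A second line of work restricts trading to discrete dates. Palczewski and Stettner (2008) construct growth-optimal policies in Markov factor models. Pitera and Stettner (2023) solve a risk-sensitive Bellman equation for i.i.d. returns. Jelito and Stettner (2026) prove uniqueness among solutions with a concave lift, under full-support and growth conditions. For general random returns, the von Neumann–Gale theory provides asymptotically optimal paths (see Bahsoun, Evstigneev, and Taksar 2009).

This paper keeps the utility, the costs, and the constraints of AST, and allows random coefficients that do not depend on a nondegenerate Brownian part of the prices (Section 2). After a reduction to finitely many trading dates (Section 3), we prove that any two terminal payoffs give value functions that differ, up to a constant, by at most
$$C\,\nu^2(1+\nu)\,\Gamma/T$$
(Theorem 4.1). The bound does not involve the drifts or the law of the random coefficients. It requires no concavity of the payoffs and no information on the no-trade region. We know of no earlier estimate of this kind for several stocks, even with constant coefficients. Section 5 deduces the existence and uniqueness of the potential function, with rates of convergence. Section 6 gives matching lower bounds. These concern horizons up to order $\Gamma$; we do not claim that $1/T$ is the true decay in a fixed market as $T\to\infty$.

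The proof follows the difference of two value functions along *mixtures* of their optimal portfolios. This difference is bounded and its total drift is small, so the Brownian noise forces its gradient to be small on average. Several ingredients are borrowed:

- Lemma 4.2 is a version, with costs, of the wealth-ratio inequality for log-optimal portfolios (Algoet and Cover 1988; Bahsoun et al. 2009).
- Lemma 4.3 is a Gaussian integration by parts in the manner of Elworthy and Li (1994).
- The nested intervals of Proposition 4.5 adapt the value-loss argument of turnpike theory (McKenzie 1976).
- A companion paper to Jeon et al. (2026), listed with it below, averages two optimal policies and uses nondegenerate noise to identify them.
- Section 6 uses shadow prices, as in Cvitanić and Karatzas (1996).

## 2. FORMULATION OF THE PROBLEM

Let $\mathcal G_t\subset\mathcal F_t$ be two filtrations satisfying the usual conditions. The investor observes $(\mathcal F_t)$, and $(\mathcal G_t)$ describes the exogenous environment. The prices of the bank account ($i=0$) and of the stocks are
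$$P_i(t)=\exp\big(\xi_i(t)+B_i(t)\big),\qquad i=0,\dots,n.$$
Here $\xi$ is continuous and $(\mathcal G_t)$-adapted, $B_0=0$, and $B=(B_1,\dots,B_n)$ is an $(\mathcal F_t)$-Brownian motion with positive definite covariance matrix $a$.

One dollar of stock $i$ costs $c_i=1+\lambda_i$ and sells for $b_i=1-\mu_i$, where $0<b_i\le1\le c_i$ and $b_i<c_i$. We put $b_0=c_0=1$. A policy consists of adapted nondecreasing càdlàg processes $\mathcal L_i,\mathcal M_i$, the cumulative purchases and sales. The amounts $S_i$ held in the assets satisfy
$$d\Big(\frac{S_0}{P_0}\Big)=\sum_{i=1}^n\frac{b_i\,d\mathcal M_i-c_i\,d\mathcal L_i}{P_0},\qquad d\Big(\frac{S_i}{P_i}\Big)=\frac{d\mathcal L_i-d\mathcal M_i}{P_i}\quad(i\ge1).$$
A policy is *admissible* if $S$ stays in $\mathbb R_+^{n+1}$. Net wealth is $W=\rho(S)$, where $\rho(x)=b\cdot x$. Write $e_0=(1,0,\dots,0)$. The following conditions are assumed throughout.

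**(A1)** For $s<t$, the increment $B(t)-B(s)$ is independent of $\mathcal F_s\vee\mathcal G_t$. Moreover, $E[Y|\mathcal F_s]=E[Y|\mathcal G_s]$ for every integrable $\mathcal G_t$-measurable $Y$.

**(A2)** For every $t$, $E|\xi(t)|<\infty$, and $E(\log W(t))^+$ is bounded over the admissible policies starting from $e_0$.

Condition (A1) holds if $B$ is independent of $\mathcal G_\infty$ and $(\mathcal F_t)$ is generated by $(\mathcal G_t)$ and $B$. By Itô's formula, (A2) holds if $\xi(0)=0$ and $\xi$ is an Itô process whose drift and squared volatility are integrable on each $\Omega\times[0,t]$. Thus interest rates, drifts, and additional volatility may be driven by arbitrary factors, but they may not depend on $B$. The model of AST is the case where $\mathcal G_t$ is trivial and
$$\xi_0(t)=rt,\qquad \xi_i(t)=(\alpha_i-a_{ii}/2)\,t.\tag{2.1}$$

Our estimates depend on the market only through
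$$\nu=\max_{i}\frac{c_i-b_i}{b_i},\qquad \Gamma=\max_{e\in\{0,1\}^n}e\cdot a^{-1}e\ \le\ \frac{n}{\lambda_{\min}(a)}.$$

Let $\mathcal S=\mathbb R_+^{n+1}\setminus\{0\}$. The weights of $x\in\mathcal S$ are $w_i(x)=b_ix_i/\rho(x)$, $i=0,\dots,n$, and we set
$$d(x,z)=\frac12\sum_{i=0}^n|w_i(x)-w_i(z)|\in[0,1].$$
A *payoff at date $t$* is a function $g=\log\rho+\bar g\circ w$, where $\bar g$ is a $\mathcal G_t$-measurable random continuous function on the simplex with $E\|\bar g\|_\infty<\infty$. We set $g(0)=-\infty$. Its value at a date $s<t$ is
$$\mathcal T_{s,t}\,g(x)=\operatorname*{ess\,sup}E[g(S(t))\,|\,\mathcal F_s],$$
where the supremum is over admissible policies on $[s,t]$ with $S(s^-)=x$. The difference $D$ of two payoffs depends only on the weights, and we write $\operatorname{osc}D=\max D-\min D$.

The letter $C$ denotes absolute constants, and $*$ is the componentwise product of vectors.

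## 3. A DISCRETE-TIME APPROXIMATION

Let $Q=\prod_{i=0}^n[b_i,c_i]$ and
$$\ell(x,z)=\max_{q\in Q}\log\frac{q\cdot z}{q\cdot x},\qquad x,z\in\mathcal S.$$
The extra cash needed to move from $x$ to $z$ is $\max_{q\in Q}q\cdot(z-x)$, and any surplus can be spent on simultaneous purchases and sales. Hence $z$ can be reached from $x$ by one transaction if and only if $\ell(x,z)\le0$ (compare Jelito and Stettner 2026, Lemma 3.1).

Let $\mathcal C$ be the class of real functions on $\mathcal S$ such that $g(z)-g(x)\le\ell(x,z)$ for all $x,z$. For a payoff $g$, the result of the best single transaction is
$$\mathcal Jg(x)=\max_{\rho(z)=1}\,[g(z)-\ell(x,z)].$$
Since $\ell$ satisfies the triangle inequality, $\mathcal Jg\in\mathcal C$. Also $\mathcal Jg\ge g$, with equality if $g\in\mathcal C$.

LEMMA 3.1. *Let $g\in\mathcal C$, $x,z\in\mathcal S$, and $R=\rho(z)/\rho(x)$. Then*
$$|g(z)-g(x)-\log R|\le\nu\, d(x,z),\tag{3.1}$$
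$$|g(x+z)-g(x)-\log(1+R)|\le\nu R\,d(x,z),\tag{3.2}$$
$$g(x+z)-g(x)\ge\log\big(1+R/(1+\nu)\big).\tag{3.3}$$

*Proof.* Write $q\in Q$ as $q_i=b_i(1+\theta_i)$ with $0\le\theta_i\le\nu$. Then
$$\frac R{1+\nu}\le\frac{q\cdot z}{q\cdot x}=R\,\frac{1+\theta\cdot w(z)}{1+\theta\cdot w(x)}\le R\big(1+\nu d(x,z)\big).$$
The upper bound and symmetry give (3.1). Since $d(x,x+z)=d(x,z)R/(1+R)$, (3.2) follows. The lower bound, inserted in $g(x)-g(x+z)\le\ell(x+z,x)$, gives (3.3). □

Differentiating the weights along $u\mapsto e^{uy}*x$ shows that
$$d(e^{y}*x,x)\le\max_i|y_i|.\tag{3.4}$$
So for $g\in\mathcal C$, the map $y\mapsto g(e^y*x)$ is Lipschitz with constant $1+\nu$ for the maximum norm.

Fix a grid $s=t_0<\dots<t_N=t$, and let $G_{k+1}=(P_i(t_{k+1})/P_i(t_k))_i$. For a payoff $g$ at date $t$, define
$$U_N=\mathcal Jg,\qquad U_k=\mathcal J\Big(x\mapsto E[U_{k+1}(x*G_{k+1})\,|\,\mathcal F_{t_k}]\Big).\tag{3.5}$$
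The conditional expectation is taken in the space of continuous functions on $\{\rho=1\}$. By (A1), integrating first over the Brownian increment, $U_k$ is $\mathcal G_{t_k}$-measurable. It is thus a payoff at date $t_k$ with values in $\mathcal C$.

A *path* is an adapted sequence of positions $X_k$ (before trading at $t_k$) and $X_k^+$ (after trading), with $X_k^+$ reachable from $X_k$ and $X_{k+1}=X_k^+*G_{k+1}$. Sums and positive multiples of paths are paths. By (3.5), $U_k(X_k)$ is a supermartingale along every path, the value $-\infty$ being allowed for its expectation.

A measurable random continuous function on a compact metric space has a measurable maximizer (Aliprantis and Border 2006, Thm. 18.19). Hence from each initial position there is an *optimal path*, along which $U_k(X_k)$ is a martingale. It is integrable because $\rho(X_k^+)/\rho(X_k)\in[1/(1+\nu),1]$. In particular, $U_0$ is the value of $g$ when trading is restricted to the grid.

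PROPOSITION 3.2. *The function $\mathcal T_{s,t}g$ has a version that is a payoff at date $s$ with values in $\mathcal C$. Along any increasing sequence of grids with mesh tending to zero, $U_0$ increases to it uniformly in $x$, almost surely and in mean. The operators $\mathcal T_{s,t}$ are monotone and satisfy*
$$\mathcal T_{s,t}(g+Y)=\mathcal T_{s,t}g+E[Y|\mathcal G_s],\qquad \mathcal T_{s,t}=\mathcal T_{s,u}\mathcal T_{u,t}\tag{3.6}$$
*for integrable $\mathcal G_t$-measurable $Y$ and $s<u<t$.*

*Proof.* The grid values increase, and their expectations at $e_0$ are bounded by (A2). By (3.1) and monotone convergence, they converge in the stated sense to a payoff $U^\infty$ with values in $\mathcal C$. Clearly $U^\infty(x)\le\mathcal T_{s,t}g(x)$.

For the converse, fix an admissible policy from $x$ and $\varepsilon>0$. Start from $x+\varepsilon e_0$. At $t_0$ execute the initial orders of the policy. At $t_k$ buy and sell the numbers of shares that the policy bought and sold during $(t_{k-1},t_k]$. After each such transaction the stock holdings equal $S_i(t_k)$.

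The delay changes the number of bank units held after $t_k$ by an $\mathcal F_{t_k}$-measurable error $\epsilon_k$. The total number of shares traded is finite and the ratios $P_i/P_0$ are uniformly continuous on $[s,t]$. Therefore $\max_k|\epsilon_k|\to0$ almost surely as the grid is refined. Cancel all orders from the first date at which $\epsilon_k<-\varepsilon/(2P_0(s))$ onward.

The resulting policy is admissible and always holds at least $\varepsilon/(2P_0(s))$ bank units. So $\mathcal Jg$, evaluated at its final position, has an integrable lower bound independent of the grid. Almost surely, for fine enough grids, this position dominates $S(t)$ componentwise. Since $\mathcal Jg$ is nondecreasing and dominates $g$, Fatou's lemma gives
$$U^\infty(x+\varepsilon e_0)\ge E[g(S(t))|\mathcal F_s].$$
Letting $\varepsilon\to0$ proves that $U^\infty=\mathcal T_{s,t}g$.

Monotonicity and (3.6) hold for grid values when the grid contains $u$. They pass to the limit because the grid operators are nonexpansive for the norm $E\|\cdot\|_\infty$. □

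In particular, a deterministic bound $\operatorname{osc}(g-g')\le\omega$ is preserved by $\mathcal T_{s,t}$.

## 4. DEPENDENCE ON THE TERMINAL PAYOFF

THEOREM 4.1. *There is an absolute constant $C_0$ with the following property. In any market satisfying (A1) and (A2), for all $s<t$ and all payoffs $g,g'$ at date $t$,*
$$\operatorname{osc}\big(\mathcal T_{s,t}g-\mathcal T_{s,t}g'\big)\le\frac{K}{t-s}\quad\text{a.s.},\qquad\text{where } K=C_0\,\nu^2(1+\nu)\,\Gamma .$$

The proof occupies this section. We first show that two optimal paths come close to each other, which settles the case $t-s\le\Gamma$. Longer horizons are treated by mixing the two paths.

### 4.1. Two Optimal Paths

Let $T=t-s$, and take the uniform grid with $N=2^m$ steps of length $h=T/N$. Let $U_k$ and $V_k$ be given by (3.5) for $g$ and $g'$, and put $D_k=U_k-V_k$. Adding a random constant to $g'$, we may assume that $\min D_N=0$. By (3.1) and monotonicity,
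$$0\le D_k\le2\nu\quad\text{for all }k.$$
Likewise $D_k\le\omega$ for all $k$ if $\operatorname{osc}(g-g')\le\omega$ for a deterministic $\omega$.

Fix $x,x'\in\mathcal S$ and an event $\Omega_0\in\mathcal F_s$ of positive probability. *Until the proof of Theorem 4.1, $E$ denotes expectation given $\Omega_0$.* Let $X$ be an optimal path for $g$ from $x$, and $X'$ an optimal path for $g'$ from $x'$. Set
$$d_k=d(X_k,X_k'),\qquad \bar d_k=Ed_k,\qquad R_k=\rho(X_k')/\rho(X_k).$$
The process $D_k(X_k)$ is a submartingale and $D_k(X'_k)$ is a supermartingale. With (3.1), this gives, for every $k$,
$$E[D_0(x)-D_0(x')]\le E[D_k(X_k)-D_k(X_k')]\le2\nu\bar d_k.\tag{4.1}$$

To *normalize at $i$* means to divide $X'$ by $R_i$ from date $t_i$ onward. This preserves optimality from that date on, leaves $d_k$ and $D_k(X'_k)$ unchanged, and makes $R_i=1$. By (3.1), $\log R_k$ is integrable. So are $U_k$ and $V_k$ along positive combinations of $X$ and $X'$.

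LEMMA 4.2. *Normalize at $i$. For $k\ge i$ and either choice of sign,*
$$ER_k^{\pm1}\le1+\nu\bar d_i+\nu E[d_kR_k^{\pm1}],\tag{4.2}$$
$$\Psi_k:=E[R_k+R_k^{-1}-2]\le4\nu(\bar d_i+\bar d_k)+10\nu^2.\tag{4.3}$$

*Proof.* For $\theta>0$, the process $U_k(X_k+\theta X_k')-U_k(X_k)$, $k\ge i$, is a nonnegative supermartingale. By (3.2), its value at $i$ is at most $\theta(1+\nu d_i)$. Divide by $\theta$ and let $\theta\to0$. Fatou's lemma, (3.2), and (3.3) give
$$E\Big[R_k\max\Big(1-\nu d_k,\frac1{1+\nu}\Big)\Big]\le1+\nu\bar d_i.$$
Hence $ER_k\le(1+\nu)^2$, and (4.2) holds for $R_k$. Exchanging $(U,X)$ and $(V,X')$ gives the same bounds for $R_k^{-1}$.

Adding the two cases of (4.2) yields $\Psi_k\le2\nu\bar d_i+\nu(2\bar d_k+\Psi_k)$, which proves (4.3) if $\nu\le1/2$. If $\nu>1/2$, then $\Psi_k\le2(1+\nu)^2-2\le10\nu^2$. □

Write $\Delta B_k=B(t_{k+1})-B(t_k)$. For $\eta\in[0,1]^{n+1}$, put $\hat\eta=(\eta_l-\eta_0)_{1\le l\le n}$. A convex function on a cube is largest at a vertex, so $\hat\eta\cdot a^{-1}\hat\eta\le\Gamma$.

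LEMMA 4.3. *Let $i<j$ and $\tau=(j-i)h$. For $i\le k<j$, let $\eta_k\in[0,1]^{n+1}$ be $\mathcal F_{t_k}$-measurable. Let $Z_{k+1}=F_k(\Delta B_k)$ be square integrable, where $F_k$ is an $\mathcal F_{t_k}\vee\mathcal G_{t_{k+1}}$-measurable random function with a deterministic Lipschitz constant. Then*
$$\Big|\frac1{j-i}\sum_{k=i}^{j-1}E\,\partial_{\hat\eta_k}F_k(\Delta B_k)\Big|^2\le\frac\Gamma\tau\sum_{k=i}^{j-1}E\operatorname{Var}(Z_{k+1}|\mathcal F_{t_k}).$$

*Proof.* By (A1), $\Delta B_k$ is centered Gaussian with covariance $ha$ given $\mathcal F_{t_k}\vee\mathcal G_{t_{k+1}}$. Integration by parts gives
$$h\,E\,\partial_{\hat\eta_k}F_k(\Delta B_k)=E\Big[\big(Z_{k+1}-E[Z_{k+1}|\mathcal F_{t_k}]\big)\big(\hat\eta_k\cdot a^{-1}\Delta B_k\big)\Big].$$
The last factor has second moment at most $h\Gamma$. Sum over $k$ and apply the Cauchy–Schwarz inequality. □

In both applications below, $Z_{k+1}$ is built from $U_{k+1}$, $V_{k+1}$, $X_{k+1}$, and $X'_{k+1}$, and $F_k(y)$ is its value when $\Delta B_k$ is replaced by $y$ in $G_{k+1}$. This $F_k$ has the required measurability because $U_{k+1}$ and $V_{k+1}$ are $\mathcal G_{t_{k+1}}$-measurable. It is Lipschitz by (3.1) and (3.4).

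### 4.2. The Distance between the Paths

LEMMA 4.4. *Let $i\le i'<j'\le j$ and $\tau=(j'-i')h$. Then*
$$\frac1{j'-i'}\sum_{i'<k\le j'}\bar d_k\le C\Big[\nu\,(\bar d_i+\bar d_j+\nu)\Big(1+\frac\Gamma\tau\Big)\Big]^{1/2}.$$

*Proof.* Normalize at $i$. Put $\sigma=[\nu(\bar d_i+\bar d_j+\nu)]^{1/2}$, so that $\sigma\ge\nu$. The martingale $Z_k=V_k(X'_k)-U_k(X_k)$ satisfies $|Z_k-\log R_k|\le3\nu$, by (3.1) and the bounds on $D_k$. Since $(\log R)^2\le R+R^{-1}-2$, (4.3) gives $EZ_j^2\le C\sigma^2$. Consequently
$$\sum_{k=i}^{j-1}E\operatorname{Var}(Z_{k+1}|\mathcal F_{t_k})\le C\sigma^2,\qquad E|\log R_k|\le C\sigma\quad(i\le k\le j).\tag{4.4}$$

Let $\eta_k$ be the indicator vector of the set of assets $l$ with $X'^{+}_{k,l}\ge X^+_{k,l}$. Adding $u\hat\eta_k$ to $\Delta B_k$ multiplies both $X_{k+1}$ and $X'_{k+1}$ by the vector $e^{u\eta_k}$ and by a common scalar, which cancels in $Z_{k+1}$. Write $w=w(X_{k+1})$, $w'=w(X'_{k+1})$, and $R=R_{k+1}$. By (3.1) and (3.4),
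$$\partial_{\hat\eta_k}F_k(\Delta B_k)\ge\eta_k\cdot(w'-w)-2\nu.$$

Price moves preserve the order of the two holdings in each asset. Hence $\eta_k$ is also the indicator of $\{l:Rw'_l\ge w_l\}$, and it maximizes $\eta\cdot(Rw'-w)$ over $\{0,1\}^{n+1}$. The maximum of $\eta\cdot(w'-w)$ over this set is $d_{k+1}$, and the two linear forms differ by at most $|R-1|$. Using also $\eta_k\cdot(w'-w)\ge-1$, we get
$$\eta_k\cdot(w'-w)\ge d_{k+1}-2\min(1,|R-1|)\ge d_{k+1}-4|\log R|.$$
Take expectations and average over $i'\le k<j'$. Lemma 4.3 and (4.4) bound the mean of $\bar d_{k+1}$ by $C\sigma\sqrt{\Gamma/\tau}+C\sigma+2\nu$. □

PROPOSITION 4.5. *There is an absolute constant $A\ge1$ with the following property. Put $\beta=A\nu(1+\Gamma/T)$, and let $m$ be large enough in terms of $\beta$. Then there are $i<j$ with $(j-i)h\ge T/2$ and*
$$\bar d_i\le\beta,\qquad\bar d_j\le\beta,\qquad\frac1{j-i}\sum_{i<k\le j}\bar d_k\le\beta.$$

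*Proof.* For $p\ge0$, let $\beta_p=2^p\beta$ and $\tau_p=2^{-p-2}T$. Then $\nu\le\beta_p$ and $\nu(1+\Gamma/\tau_p)\le4\beta_p/A$. Suppose that $\bar d_i,\bar d_j\le\beta_p$. By Lemma 4.4, the mean of $\bar d_k$ over any block of duration at least $\tau_p$ between $i$ and $j$ is at most $C\beta_p\sqrt{12/A}$. Choose $A$ so that this is at most $\beta_p/2$.

Take $p_0\ge0$ with $\beta_{p_0}\ge1$, and let $m\ge p_0+2$. Start with $i=0$ and $j=N$. For $p=p_0,\dots,1$, replace $i$ by an index in $(i,i+\tau_p/h]$ and $j$ by an index in $(j-\tau_p/h,j]$, both chosen so that $\bar d\le\beta_{p-1}$ there. The total duration removed is at most $2\sum_{p\ge1}\tau_p=T/2$, so these blocks always fit. At the end $\bar d_i,\bar d_j\le\beta$. The case $p=0$, applied to the whole remaining block, bounds the mean. □

Together with (4.1), this proves
$$E[D_0(x)-D_0(x')]\le2A\nu^2(1+\Gamma/T).\tag{4.5}$$

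### 4.3. Mixtures of the Paths

Put $\chi=\nu^2(1+\nu)$.

PROPOSITION 4.6. *There is an absolute constant $A'\ge4A$ with the following property. Let $0<\omega\le4A\nu^2$. Suppose that $\operatorname{osc}(g-g')\le\omega$ almost surely and that $T\ge A'\chi\Gamma/\omega$. Then, for $m$ as in Proposition 4.5,*
$$E[D_0(x)-D_0(x')]\le\omega/2.$$

*Proof.* The hypotheses imply $T\ge\Gamma$, so $\beta\le2A\nu$. Take $i,j$ from Proposition 4.5 and normalize at $i$. Set
$$\zeta_k=\nu E[d_k(R_k+R_k^{-1})]\le\nu(2\bar d_k+\Psi_k).$$
By (4.3),
$$\nu\bar d_i+\zeta_j+\frac1{j-i}\sum_{i<k\le j}\zeta_k\le C\chi.\tag{4.6}$$
For $u\in\mathbb R$, consider the path $Y^u=X+e^uX'$ and the function
$$f(u)=\frac1{j-i}\sum_{i<k\le j}ED_k(Y^u_k).$$

(i) *Extreme mixtures are close to the optimal paths.* Let $L\ge0$. By (3.2) and the scale invariance of $D_k$,
$$|D_k(Y_k^{-L})-D_k(X_k)|+|D_k(Y_k^{L})-D_k(X'_k)|\le2\nu e^{-L}d_k(R_k+R_k^{-1}).$$
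Average (4.1) over $i<k\le j$ and use (4.6). For an absolute constant $C_1\ge A$, we obtain
$$E[D_0(x)-D_0(x')]\le f(-L)-f(L)+C_1\chi e^{-L}.\tag{4.7}$$

(ii) *A mixture loses little value.* Let $u\le0$ and $\theta=e^u$. Since $U_k(X_k)$ is a martingale, (3.2) gives
$$E[U_i(Y^u_i)-U_j(Y^u_j)]\le\log(1+\theta)-E\log(1+\theta R_j)+\theta(\nu\bar d_i+\zeta_j).$$
By concavity, $\log(1+\theta R)\ge\log(1+\theta)+\frac\theta{1+\theta}\log R$. By (4.2), $-E\log R_j\le ER_j^{-1}-1\le\nu\bar d_i+\zeta_j$. Hence
$$E[U_i(Y^u_i)-U_j(Y^u_j)]\le2\theta(\nu\bar d_i+\zeta_j)\le C\chi e^u.\tag{4.8}$$

(iii) *The difference of values has small variance along a mixture.* Still with $u\le0$, put $Z_k=D_k(Y_k^u)\in[0,\omega]$ and
$$\epsilon_k=U_k(Y^u_k)-E[U_{k+1}(Y^u_{k+1})|\mathcal F_{t_k}]\ge0.$$
Since $V_k(Y^u_k)$ is a supermartingale, $E[Z_{k+1}|\mathcal F_{t_k}]\ge Z_k-\epsilon_k$. Convexity of the square then gives
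$$\big(E[Z_{k+1}|\mathcal F_{t_k}]\big)^2\ge Z_k^2-2\omega\epsilon_k.$$
Summing over $k$ and using (4.8),
$$\sum_{k=i}^{j-1}E\operatorname{Var}(Z_{k+1}|\mathcal F_{t_k})\le EZ_j^2+2\omega\sum_{k=i}^{j-1} E\epsilon_k\le\omega^2+C\omega\chi e^{-|u|}.\tag{4.9}$$
For $u\ge0$, write $Y^u=e^u(X'+e^{-u}X)$, exchange $(U,X)$ and $(V,X')$, and use $\omega-Z_k$ in place of $Z_k$. The final bound in (4.9) thus holds for every $u$.

(iv) *The function $f$ is nearly constant.* By (3.1) and (3.4), $f$ is Lipschitz. Fix $u$ and let
$$\eta_{k,l}=\frac{e^uX'^{+}_{k,l}}{X^+_{k,l}+e^uX'^{+}_{k,l}}\in[0,1],$$
with the convention $0/0=0$. Replacing $u$ by $u+\varepsilon$ multiplies the $l$th component of $Y^u_{k+1}$ by
$$1+(e^\varepsilon-1)\eta_{k,l}=\exp\big(\varepsilon\eta_{k,l}+O(\varepsilon^2)\big).$$
Write $Z_{k+1}=F_k(\Delta B_k)$. Since $D_{k+1}$ is scale invariant,
$$D_{k+1}(Y^{u+\varepsilon}_{k+1})=F_k(\Delta B_k+\varepsilon\hat\eta_k)+O(\varepsilon^2),$$
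with a deterministic bound on the remainder. The function $F_k$ is differentiable almost everywhere and $\Delta B_k$ has a conditional density. By dominated convergence, $f'(u)$ equals the average estimated in Lemma 4.3. That lemma and (4.9) give
$$|f'(u)|\le C\sqrt{\Gamma/T}\,\big(\omega+\sqrt{\omega\chi}\,e^{-|u|/2}\big).\tag{4.10}$$

Choose $L$ by $e^L=4C_1\chi/\omega$, which is at least $1$. Then $L\omega\le2e^{L/2}\omega\le C\sqrt{\omega\chi}$. Integrating (4.10) over $[-L,L]$ and inserting the result in (4.7), we get
$$E[D_0(x)-D_0(x')]\le C\sqrt{\frac{\Gamma\chi\omega}T}+\frac\omega4\le\Big(\frac C{\sqrt{A'}}+\frac14\Big)\omega.$$
The constant $C$ does not depend on $A'$, so it suffices to take $A'$ large. □

*Proof of Theorem 4.1.* The event $\Omega_0$ was arbitrary. Hence the bounds in (4.5) and Proposition 4.6 hold almost surely for $D_0(x)-D_0(x')$ itself. By continuity they hold for all $x,x'$ simultaneously, and so they bound $\operatorname{osc}D_0$. Letting $m\to\infty$ and using Proposition 3.2, we obtain the same bounds for $\operatorname{osc}(\mathcal T_{s,t}g-\mathcal T_{s,t}g')$.

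If $T\le\Gamma$, (4.5) gives the bound $4A\nu^2\Gamma/T$. For longer horizons, set
$$\omega_p=2^{-p}\,4A\nu^2,\qquad T_0=\Gamma,\qquad T_{p+1}=T_p+A'\chi\Gamma/\omega_p.$$
By (4.5), the oscillation is at most $\omega_0$ when $T\ge T_0$. By (3.6), Proposition 4.6, and induction, it is at most $\omega_p$ when $T\ge T_p$. Finally,
$$T_{p+1}\le\Gamma+2A'\chi\Gamma/\omega_p\le3A'\chi\Gamma/\omega_p.$$
So for $T_p\le T<T_{p+1}$ the oscillation is at most $3A'\chi\Gamma/T$. We may take $C_0=3A'$. □

REMARK 4.7. Some noise is necessary. If $B$ is removed and $\xi=0$, then $\mathcal T_{s,t}g=g$ for every deterministic $g\in\mathcal C$.

## 5. UNIQUENESS OF THE POTENTIAL FUNCTION

### 5.1. Random Coefficients

DEFINITION 5.1. A *normalized potential* is a family $(v_t)_{t\ge0}$, where $v_t$ is a payoff at date $t$ with $v_t(e_0)=0$, such that for all $s<t$ the difference $\gamma(s,t)=\mathcal T_{s,t}v_t-v_s$ almost surely does not depend on $x$.

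THEOREM 5.2. *Assume (A1) and (A2).*

(i) *A normalized potential exists, and each $v_s$ is unique up to a null set. For every payoff $g$ at a date $t>s$,*
$$\sup_{x\in\mathcal S}\big|\mathcal T_{s,t}g(x)-\mathcal T_{s,t}g(e_0)-v_s(x)\big|\le\frac K{t-s}\quad\text{a.s.}\tag{5.1}$$

(ii) *For every initial position $x\in\mathcal S$ and every $\varepsilon>0$, there is an admissible policy whose wealth $W^*$ satisfies*
$$E\log W^*(T)\ge\sup_{(\mathcal L,\mathcal M)}E\log W(T)-\nu-\varepsilon\qquad\text{for all }T>0.$$
*This policy maximizes $\liminf_{T\to\infty} T^{-1}E\log W(T)$, and the maximum equals $\liminf_{T\to\infty} T^{-1}E\gamma(0,T)$.*

*Proof.* (i) Let $v_s^t=\mathcal T_{s,t}\log\rho-(\mathcal T_{s,t}\log\rho)(e_0)$. For $t'>t$, apply Theorem 4.1 to the payoffs $\log\rho$ and $\mathcal T_{t,t'}\log\rho$. This gives $\|v_s^{t'}-v_s^t\|_\infty\le K/(t-s)$. So $v_s^t$ converges uniformly, along integers $t$, to a payoff $v_s$ with values in $\mathcal C$.

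By (3.6), $\mathcal T_{s,u}v_u^t-v_s^t$ does not depend on $x$, and this property passes to the limit. Hence $(v_s)$ is a normalized potential. For any normalized potential, Theorem 4.1 with $g'=v_t$ gives (5.1), and (5.1) implies uniqueness.

(ii) Since $v_t\in\mathcal C$ and $v_t(e_0)=0$, we have $0\le v_t-\log\rho\le\nu$. Put $\bar\gamma(t)=E\gamma(0,t)$ and $\bar\gamma(0)=0$. By (3.6), $E\gamma(s,t)=\bar\gamma(t)-\bar\gamma(s)$. Every admissible policy satisfies
$$E\log W(T)\le Ev_T(S(T))\le Ev_0(x)+\bar\gamma(T).\tag{5.2}$$

On each interval $[k,k+1]$, choose a grid whose value for $v_{k+1}$ is within $2^{-k-1}\varepsilon$ of $\mathcal T_{k,k+1}v_{k+1}$ in the norm $E\|\cdot\|_\infty$. Follow the corresponding optimal paths in succession. The resulting position $S^*$ satisfies
$$Ev_k(S^*(k^-))\ge Ev_0(x)+\bar\gamma(k)-\varepsilon\qquad\text{for every integer }k.$$
Given $T$, take $k>T$ and a grid of $[T,k]$ containing the trading dates of $S^*$. The supermartingale property on this grid, together with the fact that grid values do not exceed $\mathcal T_{T,k}v_k$, gives
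$$Ev_k(S^*(k^-))\le Ev_T(S^*(T))+\bar\gamma(k)-\bar\gamma(T).$$
Therefore $E\log W^*(T)\ge Ev_0(x)+\bar\gamma(T)-\nu-\varepsilon$. Comparison with (5.2) proves (ii). □

### 5.2. The Ergodic Variational Inequality

We now take constant coefficients (2.1), so that $\mathcal T_{s,t}=\mathcal T_{t-s}$ and payoffs are deterministic. In terms of $v=\log\rho+\mathcal V\circ w$, the ergodic variational inequality (7.3) of AST is
$$\max\Big\{\mathcal Av-\pi,\ \max_{i\ge1}(\partial_iv-c_i\partial_0v),\ \max_{i\ge1}(b_i\partial_0v-\partial_iv)\Big\}=0\quad\text{in }\mathcal S,\tag{5.3}$$
where
$$\mathcal Av=\frac12\sum_{i,j=1}^na_{ij}x_ix_j\partial_{ij}v+\sum_{i=1}^n\alpha_ix_i\partial_iv+rx_0\partial_0v.$$
Solutions are understood as in AST: $\mathcal V$ is continuous, and the equation holds in the state-constrained viscosity sense. The discounted value is
$$V^\delta(x)=\sup_{(\mathcal L,\mathcal M)}\ \delta\int_0^\infty e^{-\delta t}E\log W(t)\,dt.$$
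We use three results of AST.

(a) Equation (5.3) has a solution, and in any solution $\pi$ is the optimal growth rate (their Proposition 7.1 and Theorem 7.2).

(b) Every solution satisfies $\mathcal T_Tv=v+\pi T$ for all $T>0$ (their Proposition 7.4).

(c) The function $V^\delta$ is a payoff (their Propositions 4.4 and 5.1) and obeys the dynamic programming principle (their (6.17)). After Itô's formula is applied as in their Lemma 4.1, this principle reads
$$V^\delta(x)=\sup_{(\mathcal L,\mathcal M)} E\Big[\delta\int_0^he^{-\delta t}\log W(t)\,dt+e^{-\delta h}V^\delta(S(h^-))\Big].\tag{5.4}$$

COROLLARY 5.3. *Let the coefficients be constant, with $a$ positive definite. For every $n\ge1$, all $r$ and $\alpha$, and all positive spreads, (5.3) has exactly one solution $v=\log\rho+\mathcal V\circ w$ with $v(e_0)=0$. For each payoff $g$ there is a constant $\kappa_g$ such that, for all $T,\delta>0$,*
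$$\|\mathcal T_Tg-\pi T-v-\kappa_g\|_\infty\le K/T,\tag{5.5}$$
$$\|V^\delta-V^\delta(e_0)-v\|_\infty\le2\sqrt{K\nu\delta}.\tag{5.6}$$

*Proof.* Existence is (a). By (b), a solution with $v(e_0)=0$ is a normalized potential, so it is unique by Theorem 5.2.

By (b), (3.6), and monotonicity, the maximum of $\mathcal T_Tg-\pi T-v$ is nonincreasing in $T$ and its minimum is nondecreasing. By Theorem 4.1 they differ by at most $K/T$. Their common limit $\kappa_g$ satisfies (5.5).

We turn to (5.6). A transaction at time $0$ is allowed, so $V^\delta\in\mathcal C$. With $\kappa=V^\delta(e_0)$, it follows that $0\le V^\delta-\kappa-\log\rho\le\nu$. Let $\rho(x)=1$ and $H=\max(0,r,\alpha_1,\dots,\alpha_n)$. By Itô's formula, $E\log W(t)-Ht$ is nonincreasing under every admissible policy. Setting $I=EV^\delta(S(h^-))-\kappa$, we deduce
$$I-\nu-Hh\le E\log W(t)\le Hh\qquad(0\le t<h).$$

The supremum of $I$ over policies is $I^*=\mathcal T_hV^\delta(x)-\kappa$, and immediate liquidation shows that $I^*\ge rh$. Insert these bounds in (5.4) and write $\theta=1-e^{-\delta h}$. This gives
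$$-\theta(\nu+Hh)\le V^\delta(x)-(1-\theta)\kappa-I^*\le\theta(H-r)h.$$
Thus $\operatorname{osc}(V^\delta-\mathcal T_hV^\delta)\le\nu\delta h+O(h^2)$.

Since $\mathcal T_h$ does not increase oscillations, we may iterate $T/h$ times and let $h\to0$. We obtain $\operatorname{osc}(V^\delta-\mathcal T_TV^\delta)\le\nu\delta T$. By (b) and Theorem 4.1,
$$\operatorname{osc}(V^\delta-v)\le\nu\delta T+K/T.$$
Minimizing over $T$ proves (5.6). □

## 6. LOWER BOUNDS

Both examples use the following observation. Let $Z(t)$ be a positive continuous adapted vector such that $Z(t)/Z_0(t)\in Q$ and each $Z_iP_i$ is a supermartingale. Transactions cannot increase $Z\cdot S$, so $Z\cdot S$ is a nonnegative supermartingale under every admissible policy. If $Z(0)$ is deterministic, Jensen's inequality gives
$$E\log\big(Z(T)\cdot S(T)\big)\le\log\big(Z(0)\cdot x\big).\tag{6.1}$$

### 6.1. One Risky Asset

PROPOSITION 6.1. *In the model (2.1), let $n=1$, $r=0$, $\alpha_1=a$, and $\nu\le1$, so that $\Gamma=1/a$. Let $g(x)=\log(b\cdot x)$ and $g'(x)=\log(c\cdot x)$. Then*
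$$\operatorname{osc}(\mathcal T_Tg-\mathcal T_Tg')\ge\frac{\nu^2\Gamma}{32\,T}\qquad\text{for }\nu\Gamma\le T\le\Gamma.$$

*Proof.* The process $1/P_1$ is a martingale, so (6.1) applies to $Z=b/P_1$ and to $Z=c/P_1$. Holding only the stock attains these bounds in the following cases, where $e_1=(0,1)$:
$$\mathcal T_Tg'(x)=\log(c\cdot x)+aT/2,\qquad\mathcal T_Tg(e_1)=\log b_1+aT/2.$$
From $e_0$, keep a fraction $u$ in the bank, invest the rest in the stock, and hold. For $D=\mathcal T_Tg-\mathcal T_Tg'$, this policy gives
$$D(e_0)-D(e_1)\ge E\log(1+uY),\qquad Y=\frac{1+\nu}{P_1(T)}-1>-1.$$
Here $EY=\nu$. Since $\nu\le aT\le1$,
$$EY^2=(1+\nu)^2(e^{aT}-1)+\nu^2\le8aT.$$
Take $u=\nu/(16aT)\le1/16$, and use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. The expectation is then at least $u\nu-8u^2aT=\nu^2/(32aT)$. □

### 6.2. Many Risky Assets

In the next market, periodic drifts keep two diversified funds in separate groups of stocks. Each fund has variance of order $1/n$ per unit time, so their relative terminal valuation is remembered for a time of order $n$.

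PROPOSITION 6.2. *Let $n$ be a multiple of $4$, and let $a$ be the identity matrix, so that $\Gamma=n$. Let all stocks have the same costs, and let $r=0$. There are deterministic periodic drifts, with values in $\{0,\log(1+\nu)\}$, such that for every $T\ge1$ some payoffs $g^+,g^-$ satisfy*
$$\operatorname{osc}(\mathcal T_{0,T}g^+-\mathcal T_{0,T}g^-)\ge\log(1+\nu)-C_2T/n,$$
*where $C_2$ is an absolute constant.*

*Proof.* Put $\beta=\frac12\log(1+\nu)$. Let $\psi$ be the $4$-periodic function with $\psi(t)=1-|t|$ on $[-2,2]$, and let $\psi_j(t)=\psi(t-j)$. Then $\psi_{j+2}=-\psi_j$ and $|\psi_0|+|\psi_1|=1$.

Split the stocks into four groups of size $n/4$, indexed by $j$ modulo $4$. For $i$ in group $j$, set
$$\alpha_i(t)=\beta\big(1-\psi_j'(t)\big),\qquad \xi_i(t)=\int_0^t\alpha_i(u)\,du-\frac t2,$$
and let $\xi_0=0$. For $\theta=\pm1$, define
$$Z_0^\theta(t)=e^{\beta(-t+\theta|\psi_1(t)|)},\qquad Z_i^\theta(t)=\sqrt{b_ic_i}\;e^{\beta(-t+\psi_j(t)+\theta\mathbf 1_{\{j\text{ odd}\}})}.$$

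The function $Z_0^\theta$ is nonincreasing, and each $Z_i^\theta P_i$ with $i\ge1$ is a martingale. Moreover,
$$\big|\psi_j+\theta(\mathbf 1_{\{j\text{ odd}\}}-|\psi_1|)\big|\le|\psi_0|+|\psi_1|=1,$$
so $Z^\theta/Z_0^\theta\in Q$. Thus (6.1) applies. For $g^\theta(x)=\log(Z^\theta(T)\cdot x)$, it gives
$$\mathcal T_{0,T}g^\theta(x)\le\log(Z^\theta(0)\cdot x).\tag{6.2}$$

At an integer time $t\equiv j \pmod 4$, the ratio $Z_i^\theta/Z_0^\theta$ equals $c_i$ in group $j$ and $b_i$ in group $j+2$. Selling group $j+2$ at that time and buying equal amounts of the stocks in group $j$ therefore leaves $Z^\theta\cdot S$ unchanged.

Let $x^0$ consist of equal amounts of the stocks in group $0$, and $x^1$ of equal amounts of those in group $3$. From either position, make this switch whenever it applies to the group held. There are at most $3T$ holding periods, each of length $\tau\le2$. Over such a period, $Z^\theta\cdot S$ is multiplied by the mean $Y$ of $n/4$ independent copies of $e^{B_1(\tau)-\tau/2}$.

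We have $EY=1$ and $E(Y-1)^4\le C/n^2$. By convexity, $EY^{-2}\le C$. Since
$$\log Y\ge1-\frac1Y=(Y-1)-\frac{(Y-1)^2}{Y},$$
the Cauchy–Schwarz inequality gives $E\log Y\ge-C/n$. So (6.2) is attained within $CT/n$ at $x^0$ and at $x^1$, for both values of $\theta$. Finally,
$$Z^+(0)\cdot x^0=Z^-(0)\cdot x^0,\qquad Z^+(0)\cdot x^1=e^{2\beta}\,Z^-(0)\cdot x^1.$$
Comparing $\mathcal T_{0,T}g^+-\mathcal T_{0,T}g^-$ at $x^1$ and at $x^0$ proves the claim. □

Fix $\nu\le1$, let $n$ be large, and take $T=n\log(1+\nu)/(2C_2)$. The lower bound is then $\frac12\log(1+\nu)$, which is of the same order as $\nu^2\Gamma/T$. Hence, for identity covariance, the factor $n$ in Theorem 4.1 cannot be replaced by any function that is $o(n)$.
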